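# Nonparametric Stochastic Contextual Bandits without Smooth Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the $K$-armed bandit with i.i.d. contexts when the mean rewards are arbitrary and the learner competes with a nonparametric class of policies. We show that regret is controlled by *unions* of the regions on which policies play a given arm. For every class, it is at most the maximum over $k$ of the Rademacher complexity of $k$-fold unions on $T/k$ contexts, up to $\mathrm{poly}(K,\log T)$ factors. For two arms and classes closed under unions, bandit feedback is therefore as good as full feedback. The unions cannot be removed: we give a Donsker class with regret $\sqrt T$ under full feedback and $\widetilde\Theta(T^{2/3})$ under bandit feedback. We then determine the minimax regret, up to logarithms, when the top-arm regions have smooth boundaries and a margin condition holds. It equals the supervised rate and depends only on the intrinsic dimension. Finally, we show that regions with many small components are polynomially harder at the same entropy.

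## Introduction

In a contextual bandit, a learner repeatedly sees a context, pulls one of $K$ arms, and observes the reward of that arm alone. What it must learn is a partition of the context space into the regions where each arm is best.

Most nonparametric methods find this partition by estimating the reward functions. Guan and Jiang (2018), for example, assume Lipschitz rewards on a $d$-dimensional manifold, state a regret of $\widetilde O(T^{(1+d)/(2+d)})$, and then ask how to recover the top-arm regions. Yet the regions can be much simpler than the rewards. In all three of their simulations, the rewards jump across a simple curve.

In supervised learning one can work with the regions directly (Mammen and Tsybakov 1999). If they have entropy $\epsilon^{-\rho}$, chaining gives cumulative error of order $\sqrt T+T^{\rho/(1+\rho)}$. With bandit feedback, the best general bound we know of comes from discretizing at a single scale. It is $T^{(1+\rho)/(2+\rho)}$, which is larger for every $\rho>0$. The obstacle to chaining is that two nearby policies may differ exactly where an arm is rarely pulled.

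We show that this obstacle is measured by unions of regions. Write $\mathcal A_i^k$ for the unions of $k$ regions on which policies play arm $i$, and $\mathfrak R_n$ for Rademacher complexity on $n$ contexts. Our main bound is
$$R_T\le \mathrm{poly}(K,\log T)\Big(1+\max_{i,k}\ \mathfrak R_{\lceil T/k\rceil}(\mathcal A_i^k)\Big).$$
The term $k=1$ is the supervised bound, and the other terms are the cost of exploration. The proof rests on a structural lemma for arbitrary set systems, obtained by a group testing argument. Lower bounds show that unions of every order are needed. They also show that a Rademacher complexity of order $\sqrt n$ guarantees no exponent below $2/3$.

We next consider top-arm regions with $\beta$-smooth boundaries on a $d$-dimensional manifold, for which $\rho=(d-1)/\beta$. A union of subgraphs is a subgraph, and so exploration costs only logarithmic factors. The regret is $\widetilde O(\sqrt T)$ once $\beta\ge d-1$, with no continuity of the rewards, and it can be smaller under a margin condition. For rewards that jump across a $C^2$ curve in the plane we obtain the optimal rate $T^{1/3}$, where discretization gives $T^{3/5}$.

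We close with the role of topology. In the plane, regions with Lipschitz boundary have regret $\widetilde O(\sqrt T)$. Unions of discs with bounded total perimeter have the same entropy exponent, but their regret is $\widetilde\Theta(T^{2/3})$.

## Setup

The vectors $(x_t,r_t(1),\dots,r_t(K))$ are i.i.d. At time $t$ the learner sees $x_t\in\mathcal X$, pulls $a_t\in[K]$ and observes $r_t(a_t)$. The horizon $T\ge K\ge2$ is known, and $J:=\lceil\log_2T\rceil$.

**Assumption 1.** (Rewards) The means $f_i(x):=\mathbb E[r_t(i)\mid x_t=x]$ lie in $[0,1]$, and $\mathbb E[r_t(i)^2\mid x_t]\le2$.

**Assumption 2.** (Contexts) The context law $\mu$ has an unknown density, at most a known constant $p_1$, with respect to a known probability measure $m$.

A policy is a measurable map $\pi:\mathcal X\to[K]$, with value $V(\pi):=\int f_{\pi(x)}(x)\,\mu(dx)$. The regret against a class $\Pi$ is
$$R_T:=T\sup_{\pi\in\Pi}V(\pi)-\mathbb E\sum_{t=1}^Tf_{a_t}(x_t).$$
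If $\Pi$ contains a top-arm policy $\pi^*(x)\in\arg\max_if_i(x)$, this is the usual regret against the best arm at every context.

The distance between two sets is $m(A\triangle A')$. A family is *$\epsilon$-separated* if its pairwise distances exceed $\epsilon$. Let $H(\mathcal A,\epsilon)$ be the logarithm of the largest size of an $\epsilon$-separated subfamily of $\mathcal A$. Let
$$\mathfrak R_n(\mathcal A):=\mathbb E\sup_{A\in\mathcal A}\sum_{t\le n}\xi_t1_A(x_t),$$
with $x_t\sim m$ and independent random signs $\xi_t$. For infinite $\mathcal A$ we take the supremum of this quantity over finite subfamilies.

**Definition 1.** (Union complexity) For a set $S$ of policies, let $\mathcal A_i:=\{\{\pi=i\}:\pi\in S\}$ be the *regions* of arm $i$. Let $\mathcal A_i^k$ be the unions of $k$ such regions, with repetitions allowed. Define
$$\mathfrak U_n(S):=\max_{i\in[K]}\ \sup_{k\ge1}\ \sup_{0<\epsilon\le1}\ \min\left\{\frac{\epsilon}{k},\ \sqrt{\frac{\epsilon\,H(\mathcal A_i^k,\epsilon)}{kn}}\right\}.$$

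The letters $C,c$ denote positive constants. They are absolute until the section on manifolds, after which they may depend on the fixed parameters of the model. We use three standard facts.

* **Fan's inequality** (Fan 1972). Let $\varphi(\nu',\nu)$ be defined on pairs of points of a compact convex set, concave in $\nu'$ and continuous in $\nu$. Then some $\nu$ satisfies $\sup_{\nu'}\varphi(\nu',\nu)\le\sup_{\nu'}\varphi(\nu',\nu')$.
* **Fano's inequality.** If $A$ is uniform on $N$ values and can be decoded from $Z$ with error probability at most $1/8$, then $I(A;Z)\ge\frac78\log N-0.38$.
* **Bernoulli minoration** (Talagrand 2014, Chapter 5). If $N$ vectors in $[0,1]^n$ have pairwise Euclidean distances at least $a$, then $\mathbb E\max_v\langle\xi,v\rangle\ge c\min\{a\sqrt{\log N},a^2\}$.

## Top-Arm Identification

We first rank a finite set $S$ of policies *while playing only policies from $S$*. Uniform sampling would rank them too, but it can lose a constant in every round. The restriction leaves parts of the context space where an arm is rarely pulled. The next lemma finds a mixture for which the class is correspondingly simple on those parts.

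**Lemma 1.** (Peeling) Let $\mathcal A$ be a finite family of sets, $k\ge2$ and $0<\epsilon\le1$. Let $\ell\ge\max\{10,6\log(k/\epsilon)\}$ be an integer. There is a distribution $\nu$ on $\mathcal A$ with the following property. Put
$$\Lambda:=\{x:\nu(x\in A)\le 1/(2k)\}.$$
If $N$ members of $\mathcal A$ pairwise satisfy $m((A\triangle A')\cap\Lambda)>128\ell^2\epsilon/k$, then
$$\log N\le 12\ell\,H(\mathcal A^k,\epsilon)/k .$$

**Remark 1.** Both the scale and the entropy are divided by $k$. This will offset importance weights of order $k$.

*Proof.* All sets below lie in the finite algebra generated by $\mathcal A$. Put $h:=\ell H(\mathcal A^k,\epsilon)/k$, $\delta:=2\ell^2\epsilon/k$ and $q_\nu(x):=\nu(x\in A)$.

*Step 1: group testing.* Fix any $\nu$ and let $A\sim\nu$. We construct a random set $\widehat A$ with
$$I(A;\widehat A)\le h,\qquad \mathbb E\,m\big((A\triangle\widehat A)\cap\{q_\nu\le1/k\}\big)\le\delta.\tag{1}$$

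Draw $A_1,\dots,A_k$ independently from $\nu$, and let $U$ be their union. Let $Z=Z(U)$ be a nearest member of a fixed maximal $\epsilon$-separated subfamily of $\mathcal A^k$. Then $\mathrm{err}(x):=\mathbb P(x\in U\triangle Z)$ satisfies $\int\mathrm{err}\,dm\le\epsilon$. By independence and symmetry,
$$kI(A_1;Z)\le I(A_1,\dots,A_k;Z)\le H(\mathcal A^k,\epsilon).$$

Given $A$, draw $Z_1,\dots,Z_\ell$ independently from the law of $Z$ given $A_1=A$. Put
$$B:=\{\mathrm{err}>1/16\},\qquad\widehat A:=(Z_1\cap\dots\cap Z_\ell)\setminus B.$$
Conditional independence gives $I(A;\widehat A)\le\ell I(A_1;Z)\le h$. Now fix $x$ with $q:=q_\nu(x)\le1/k$. There are three kinds of error at $x$.

(a) Suppose $x\in B$. The error probability is $q\le1/k$, and $m(B)\le16\epsilon$. These points contribute at most $16\epsilon/k$.

(b) Suppose $x\notin B$ and $x\in A\setminus\widehat A$. Let $N_x\sim\mathrm{Bin}(k,q)$ count the $A_j$ that contain $x$. By a union bound and symmetry, this error has probability at most
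$$\ell\,\mathbb P(x\in A_1\setminus Z)=\frac\ell k\,\mathbb E[N_x1\{x\notin Z\}]\le\frac\ell k\Big(\ell\,\mathrm{err}(x)+\mathbb E[N_x1\{N_x>\ell\}]\Big).$$
The last expectation equals $kq\,\mathbb P(\mathrm{Bin}(k-1,q)\ge\ell)\le1/\ell!\le\epsilon$. The contribution is at most $\ell(\ell+1)\epsilon/k$.

(c) Suppose $x\notin B$ and $x\in\widehat A\setminus A$. Condition on the event $x\notin U$, which has probability $(1-q)^k\ge1/4$. The $A_j$ remain i.i.d. under this conditioning. Let
$$\psi(A):=\mathbb P(x\in Z\mid A_1=A,\ x\notin U).$$
Its conditional mean is at most $4\,\mathrm{err}(x)\le1/4$. The centered variables $\psi(A_j)$ are projections of $1\{x\in Z\}$ onto mutually orthogonal subspaces, so $k\operatorname{Var}\psi\le4\,\mathrm{err}(x)$. By Chebyshev's inequality, $\psi(A)>1/2$ has conditional probability at most $64\,\mathrm{err}(x)/k$. For every other $A$ not containing $x$,
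$$\mathbb P(x\notin Z\mid A_1=A)\ge\tfrac12(1-q)^{k-1}\ge\tfrac16.$$
For such $A$, the point $x$ lies in all the $Z_j$ with probability at most $(5/6)^\ell\le\epsilon/k$. The contribution is at most $65\epsilon/k$.

Since $81+\ell(\ell+1)\le2\ell^2$, this proves (1).

*Step 2: a least favorable mixture.* Let $\omega_\nu:=(1-kq_\nu)_+$ and $\theta:=(h+0.1)/\delta$. Define
$$\varphi(\nu',\nu):=\min\Big\{I(A;\widehat A)+\theta\,\mathbb E\int_{A\triangle\widehat A}\omega_\nu\,dm\Big\},$$
where $A\sim\nu'$ and the minimum is over conditional laws of $\widehat A$ given $A$. For a fixed conditional law, mutual information is concave in $\nu'$ and the second term is linear. Hence $\varphi$ is concave in $\nu'$. It is also Lipschitz in $\nu$.

Step 1 gives $\varphi(\nu,\nu)\le2h+0.1$ for every $\nu$. By Fan's inequality, some $\nu$ satisfies $\varphi(\nu',\nu)\le2h+0.1$ for every $\nu'$.

*Step 3: decoding.* Take this $\nu$, and let $\nu'$ be uniform on $N\ge2$ sets as in the statement. Since $\omega_\nu\ge1/2$ on $\Lambda$, their pairwise $\omega_\nu$-weighted distances exceed $32\delta$. The minimizer in $\varphi(\nu',\nu)$ has information at most $2h+0.1$ and expected weighted distance at most $2\delta$. By Markov's inequality, nearest-point decoding errs with probability at most $1/8$. Fano's inequality gives
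$$\tfrac78\log N\le2h+0.48\le2h+0.7\log N,$$
so $\log N\le12h$. $\square$

> **Algorithm 1: Peeled Sampling**
>
> 1. Parameters: a finite policy set $S$ and a number of rounds $n$. Put $\ell:=10J$ and $G:=KJ(J+1)$.
> 2. For each arm $i$, each $k\in\{2,4,\dots,2^J\}$ and each $\epsilon\in\{1,\frac12,\dots,2^{-J}\}$, take the distribution on $\mathcal A_i$ given by Lemma 1. Lift it to $S$ by choosing one policy for each region. Let $\nu$ be the uniform mixture of these $G$ distributions.
> 3. In each of $n$ rounds, draw a fresh $\pi\sim\nu$ and pull $\pi(x_t)$. Put $q_i(x):=\nu(\pi(x)=i)$.
> 4. Form the layers $\Lambda_{i,1}:=\{Gq_i>\frac14\}$ and $\Lambda_{i,k}:=\{\frac1{4k}<Gq_i\le\frac1{2k}\}$ for $k=2,4,\dots,2^J$.
> 5. On each layer, compute the estimate $\widehat F_{i,k}$ defined below. Return $\widehat V(\pi):=\sum_{i,k}\widehat F_{i,k}(\{\pi=i\})$.

To define $\widehat F_{i,k}$, measure distances in $\mathcal A_i$ by $m((A\triangle A')\cap\Lambda_{i,k})$. Put $s_j:=128\ell^22^{-j}/k$. Choose nested families $\mathcal N_0\subseteq\dots\subseteq\mathcal N_J\subseteq\mathcal A_i$, where $\mathcal N_j$ is maximal $s_j$-separated. Each $A\in\mathcal N_j\setminus\mathcal N_{j-1}$ has a parent $A'\in\mathcal N_{j-1}$ within distance $2s_j$. For this link let
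$$Y_t:=\frac{r_t(a_t)\,1\{a_t=i,\ x_t\in\Lambda_{i,k}\}}{q_i(x_t)}\,(1_A-1_{A'})(x_t),$$
and put $v:=16p_1kGs_j$ and $\lambda:=\log(2T^5|\mathcal N_j|)$. The link estimate is
$$\frac1n\sum_tY_t\,1\{|Y_t|\le\sqrt{nv/\lambda}\},$$
projected onto $[-2p_1s_j,2p_1s_j]$. Finally, $\widehat F_{i,k}(A)$ is the sum of the link estimates along the path from a nearest member of $\mathcal N_J$ back to $\mathcal N_0$.

**Theorem 1.** (Ranking the candidates) With probability at least $1-T^{-2}$, all $\pi,\pi'\in S$ satisfy
$$\big|\widehat V(\pi)-\widehat V(\pi')-V(\pi)+V(\pi')\big|\le W(S,n):=C_0\,p_1K^{3/2}J^5\big(\mathfrak U_n(S)+1/T\big),$$
where $C_0$ is an absolute constant. In particular, the maximizer of $\widehat V$ is $W(S,n)$-optimal in $S$.

*Proof.* Each component of $\nu$ plays arm $i$ at $x$ with probability at most $Gq_i(x)$. So for $k\ge2$, the layer $\Lambda_{i,k}$ lies inside the set $\Lambda$ of Lemma 1 for each $\epsilon=2^{-j}$. Therefore
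$$\log|\mathcal N_j|\le12\ell H(\mathcal A_i^k,2^{-j})/k.\tag{2}$$
For $k=1$, (2) holds because $s_j\ge2^{-j}$. In particular, $\mathcal N_0$ is always a single set.

Consider a link at level $j$, and put $\epsilon=2^{-j}$. We have
$$\mathbb EY_t=\int_{\Lambda_{i,k}}(1_A-1_{A'})f_i\,d\mu\in[-2p_1s_j,2p_1s_j].$$
Also $\mathbb EY_t^2\le v$, because $q_i>1/(4kG)$ on the layer. Truncation causes a bias of at most $\sqrt{v\lambda/n}$. By Bernstein's inequality, the total error is at most $4\sqrt{v\lambda/n}$ except with probability $2e^{-\lambda}$. There are $G\le T^3$ triples $(i,k,j)$, so this holds for all links with probability at least $1-T^{-2}$.

A level that has a link has $|\mathcal N_j|\ge2$. Hence $\lambda\le CJ\log|\mathcal N_j|\le CJ^2H(\mathcal A_i^k,\epsilon)/k$ by (2). After projection, the error of the link is at most
$$4\min\Big\{p_1s_j,\sqrt{v\lambda/n}\Big\}\le Cp_1\sqrt K\,J^3\min\left\{\frac\epsilon k,\sqrt{\frac{\epsilon H(\mathcal A_i^k,\epsilon)}{kn}}\right\}.$$
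A policy uses at most one link for each triple, so these errors sum to at most $Cp_1K^{3/2}J^5\mathfrak U_n(S)$.

The contribution of $\mathcal N_0$ cancels in differences. Passing to $\mathcal N_J$ costs at most $128p_1\ell^2/T$ for each layer. On the remaining set $\{Gq_i\le2^{-J-2}\}$, Lemma 1 with $k=2^J$ and $\epsilon=1$ shows that any two regions differ by measure at most $128\ell^2/T$. Adding these terms proves the bound. $\square$

## Regret Analysis for the Elimination Strategy

> **Algorithm 2: Peeled Elimination**
>
> 1. Parameter: a finite policy set $S_2$.
> 2. For $n=2,4,8,\dots$, until $T$ rounds have been played:
> 3. $\quad$ Run Algorithm 1 on $S_n$ for $n$ rounds.
> 4. $\quad$ Put $S_{2n}:=\{\pi\in S_n:\widehat V(\pi)\ge\max_{S_n}\widehat V-W(S_n,n)\}$.

**Theorem 2.** (Regret for every class) For every policy class $\Pi$, Algorithm 2 started from a suitable finite subset of $\Pi$ satisfies
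$$R_T\le Cp_1K^{3/2}J^5\big(1+T\,\mathfrak U_T(\Pi)\big).$$
Moreover,
$$T\,\mathfrak U_T(\Pi)\le C\Big(1+\max_{i\in[K],\,k\le T}\mathfrak R_{\lceil T/k\rceil}(\mathcal A_i^k)\Big).$$

**Remark 2.** Approximating each of the $k$ sets separately gives $H(\mathcal A^k,\epsilon)\le kH(\mathcal A,\epsilon/(2k))$. Hence
$$\mathfrak U_T(\Pi)\le\max_i\ \sup_{t>0}\ \min\Big\{2t,\sqrt{H(\mathcal A_i,t)/T}\Big\}.\tag{3}$$
This is the classical single-scale bound, which includes $\widetilde O(\sqrt T)$ for VC classes. Under full feedback one can use the single layer $\mathcal X$, and the same proof gives the bound with $k=1$ only.

*Proof.* Put $\eta:=\mathfrak U_T(\Pi)+1/T$. Each $H(\mathcal A_i,\eta)$ is finite, since otherwise $\mathfrak U_T(\Pi)\ge\eta$. Split each $\mathcal A_i$ into finitely many parts of diameter at most $2\eta$. Let $S_2$ contain one policy from each nonempty combination of parts. The best policy $\pi^\circ$ of $S_2$ then has value within $2p_1K\eta$ of $\sup_\Pi V$.

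With probability at least $1-1/T$, Theorem 1 holds in every completed epoch. In that case $\pi^\circ$ is never eliminated, and
$$V(\pi^\circ)-V(\pi)\le2W(S_n,n)\qquad\text{for all }\pi\in S_{2n}.\tag{4}$$
The epoch of length $2n$ plays only policies in $S_{2n}$. Relative to $\pi^\circ$, it therefore loses at most $4nW(S_n,n)$ in conditional expectation. Now $\mathfrak U_n$ is monotone in the class, and $\sqrt n\,\mathfrak U_n$ is nondecreasing in $n$. So $n\,\mathfrak U_n(S_n)\le\sqrt{nT}\,\mathfrak U_T(\Pi)$. Summing over dyadic $n\le T$ proves the first claim.

For the second claim, terms with $k>T$ contribute at most $1$. Fix $k\le T$ and $\epsilon$, and put $n=\lceil T/k\rceil$ and $H=H(\mathcal A_i^k,\epsilon)$. We must bound $\min\{\epsilon n,\sqrt{\epsilon Hn}\}$, and we may assume that $\epsilon n$ exceeds a large constant. Take $\min\{e^H,\lfloor e^{\epsilon n/16}\rfloor\}$ members of an $\epsilon$-separated family. By Chernoff's bound, a given pair differs on fewer than $\epsilon n/2$ sample points with probability at most $e^{-\epsilon n/8}$. So with probability at least $1/2$, no pair does. Bernoulli minoration then gives $\mathfrak R_n(\mathcal A_i^k)\ge c\min\{\epsilon n,\sqrt{\epsilon Hn}\}$. $\square$

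The next three results concern sharpness. The lower bounds use Bernoulli rewards and the inequality $\mathrm{KL}(\frac12-\Delta\,\|\,\frac12+\Delta)\le16\Delta^2$ for $\Delta\le1/4$.

**Theorem 3.** (Classes closed under unions) Let $K=2$ and $\mu=m$, and suppose that $\mathcal A_1$ and $\mathcal A_2$ are closed under finite unions. Then the minimax regrets under bandit and full feedback satisfy
$$R_T^{\rm full}\le R_T^{\rm bandit}\le CJ^6(1+R_T^{\rm full}).$$

**Remark 3.** This covers monotone policies on any partially ordered context space, under any known distribution.

*Proof.* The supremum in $\mathfrak U_T$ is attained at $k=1$. By Theorem 2, it suffices to show that $R_T^{\rm full}\ge c\min\{\epsilon T,\sqrt{\epsilon HT/J}\}$ whenever $\epsilon\ge1/T$ and $\mathcal A_2$ contains $e^H\ge2$ sets that are $\epsilon$-separated.

Pass repeatedly to maximal separated subfamilies at scales $2\epsilon,4\epsilon,\dots$. After $J$ steps one set remains. So for some $s\ge\epsilon$, a ball of radius $2s$ contains an $s$-separated family of size $e^h\ge2$, with $h\ge H/J$.

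Draw $A$ uniformly from this family. Set $f_1=\frac12$ and $f_2=\frac12+\Delta(2\cdot1_A-1)$, where $\Delta=\min\{\frac14,\sqrt{h/(640sT)}\}$. The data carry information at most $64sT\Delta^2\le h/10$ about $A$. By Fano's inequality, every decoder errs with probability greater than $1/8$. In each round, the set on which the learner would pull arm 2 is thus at distance at least $s/2$ from $A$ with probability at least $1/8$. The regret is at least $\Delta sT/16$, as required. $\square$

**Theorem 4.** (Unions of every order are needed) Let $K=2$ and $\mu=m$. Take $sk$ disjoint cells, each of measure $u$, arranged in $s$ groups of $k$. Let $\Pi$ consist of the policies that play arm 2 on at most one cell of each group and arm 1 elsewhere. Every algorithm has an instance with $\pi^*\in\Pi$ and
$$R_T\ge cs\min\{uT,\sqrt{kuT}\}\ge\frac{c\,T\,\mathfrak U_T(\Pi)}{\sqrt{\log(k+1)}}.$$
Among instances with $|f_1-f_2|\equiv1/4$, there is one with $R_T\ge cs\min\{uT,k\}$.

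**Remark 4.** The proof shows that $k'$-fold unions contribute at most $s\sqrt{2k'uT\log(k+1)}$. When $uT\ge k$, the bound therefore fails if it is restricted to $k'$ much smaller than $k$.

*Proof.* Independently in each group, select no cell with probability $1/2$ and a uniform cell otherwise. Let $f_1=\frac12$. Let $f_2=\frac12+\Delta$ on the selected cells and $f_2=\frac12-\Delta$ elsewhere.

Fix a group and the selections in all other groups. Let $N_j$ count the pulls of arm 2 in its cell $j$. Write $\mathbb E_0$ when no cell is selected and $\mathbb E_j$ when cell $j$ is. Put $z:=\min\{uT/4,\ 1/(128\Delta^2)\}$.

If $\mathbb E_0N_j\ge z$, then cell $j$ contributes at least $\Delta z/2$ to the average regret. Otherwise, Pinsker's inequality shows that the two laws of the history are within total variation $1/4$. Each context is independent of the past, so $\mathbb E_jN_j\le\mathbb E_0N_j+uT/4\le uT/2$. The cell then contributes at least $\Delta uT/(4k)$.

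Summing over cells and groups gives $R_T\ge cs\min\{\Delta uT,k/\Delta\}$. The two lower bounds follow from $\Delta=\min\{\frac14,\sqrt{k/(uT)}\}$ and $\Delta=\frac14$.

Finally, for either arm, the $k'$-fold unions number at most $(k+1)^{sk'}$ and have diameter at most $\min\{2k'su,ksu\}$. Hence $T\,\mathfrak U_T\le s\min\{2uT,\sqrt{kuT\log(k+1)}\}$. $\square$

**Theorem 5.** (A Donsker class with exponent $2/3$) Let $K=2$, and let $\mu=m$ be uniform on $[0,1]^2$. There is a fixed class $\Pi$ whose regions have a finite bracketing entropy integral, with the following property. For all large $T$, every algorithm has an instance with $\pi^*\in\Pi$, with $|f_1-f_2|\ge1/8$ everywhere, and with
$$R_T\ge cT^{2/3}/\log T.$$

**Remark 5.** A class with a finite bracketing integral is Donsker and has $\mathfrak R_n\le C\sqrt n$ (van der Vaart and Wellner 1996, Theorems 2.5.6 and 2.14.2). Its regret under full feedback is thus $O(\sqrt T)$. The exponent $2/3$ is the worst possible. Indeed, contraction gives $\mathfrak R_n(\mathcal A^k)\le\min\{n,k\,\mathfrak R_n(\mathcal A)\}$, so Theorem 2 yields $\widetilde O(T^{2/3})$.

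*Proof.* Write $x=(y,z)$, and let $h_l(z)\in\{\pm1\}$ encode the $l$-th binary digit of $z$. Put $H_j:=\lceil2^j/j^3\rceil$. The class contains the policy that always plays arm 1. For each $j\ge1$, each dyadic interval $Q$ of length $2^{-j}$ and each $l\le2^{H_j}$, it also contains the policy that plays arm 2 exactly on $\{y\in Q,\ h_l(z)=1\}$.

The $2^j$ brackets $[\emptyset,Q\times[0,1]]$ with $|Q|=2^{-j}$ cover all regions of level at least $j$. We list the coarser regions individually. The bracketing entropy at $L_2$-width $2^{-j/2}$ is then $O(2^j/j^3)$, and the bracketing integral is $O(\sum_jj^{-3/2})<\infty$.

Choose $j$ with $2^j\asymp T^{1/3}\log T$, and put $H=H_j$ and $b=\lfloor H/4\rfloor$. Both $2^jb$ and $2^{-j}T$ are of order $T^{2/3}/\log T$.

Let $f_1\equiv5/8$. In the null instance, $f_2\equiv1/2$. Let $N_Q$ count the pulls of arm 2 with $y_t\in Q$. The null regret is $\frac18\sum_Q\mathbb E_0N_Q$, summed over intervals of length $2^{-j}$. So we are done unless some $Q$ has $\mathbb E_0N_Q\le b/8$. For that $Q$ we have $\mathbb P_0(N_Q\le b)\ge7/8$.

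In alternative $l$, change $f_2$ to $\frac12+\frac14h_l(z)$ on $\{y\in Q\}$. Its top-arm policy lies in $\Pi$. The uniform mixture of the alternatives has likelihood ratio
$$2^{-H}\sum_{l\le2^H}\ \prod_{t\in P}\Big(1+\tfrac12h_l(z_t)\sigma_t\Big),$$
where $P$ is the set of rounds counted by $N_Q$ and $\sigma_t=2r_t(2)-1$.

For a fixed $P$ with $|P|\le b$ and fixed signs, the $2^H$ products are i.i.d. They have mean $1$ and lie in $[0,2^b]$. By Hoeffding's inequality, their average is below $1/2$ with probability at most $\exp(-2^{H/2-1})$. There are at most $(2T+1)^b$ choices of $P$ and signs. So with probability $1-o(1)$, the average is at least $1/2$ for all choices at once, including the one the algorithm produces.

Under the mixture, therefore, $N_Q\le b$ with probability at least $7/16-o(1)$. Under each alternative, with probability $1-o(1)$, arm 2 is top in at least $2^{-j}T/4$ rounds. Since $b\le2^{-j}T/8$ for large $T$, the regret under the mixture is at least $c\,2^{-j}T$. $\square$

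## Contextual Bandits on Manifolds

**Assumption 3.** (Manifold) The space $\mathcal X\subseteq\mathbb R^D$ is the union of the images of $M$ known bi-Lipschitz charts $\phi_l:[0,1]^{d-1}\times[0,1]\to\mathcal X$, where $d\ge2$. The measure $m$ is normalized $d$-dimensional volume, and $0<p_0\le d\mu/dm\le p_1$.

**Definition 2.** (Regular regions) Let $\mathcal B$ be a class of measurable functions $[0,1]^{d-1}\to[\frac14,\frac34]$. A set $A$ is *$\mathcal B$-regular* if some subfamily of the charts covers $\mathcal X$, and each chart $l$ of the subfamily has a boundary function $b_l\in\mathcal B\cup\{0,1\}$ such that
$$\phi_l(z,y)\in A\ \text{ for } y<b_l(z),\qquad\phi_l(z,y)\notin A\ \text{ for } y>b_l(z).$$
We fix one such description for each regular set and call its subfamily the *type* of the set. The class $\Pi(\mathcal B)$ consists of the policies whose $K$ regions are all regular.

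For example, a region of the square bounded by disjoint smooth closed curves in its interior is regular for a fine enough atlas of axis-parallel boxes, taken in all orientations.

The key observation is that, up to null sets, a union of regular sets $A_1,\dots,A_k$ equals
$$\bigcup_l\phi_l\big\{y<\max_jb_{j,l}(z)\big\},$$
where the maximum is over those $A_j$ whose type contains $l$. Taking a maximum does not increase sup-norm errors. Suppose that $A_j$ and $A_j'$ have the same type and boundary functions within $s$ of each other, for every $j$. Then
$$m\Big(\bigcup_jA_j\ \triangle\ \bigcup_jA_j'\Big)\le Cs,\quad\text{with $C$ independent of $k$.}\tag{5}$$

**Theorem 6.** (Arbitrary rewards) Suppose that $\mathcal B$ has sup-norm metric entropy $\widetilde O(s^{-\rho})$ at scale $s$. Then the regret of Algorithm 2 against $\Pi(\mathcal B)$ is
$$\widetilde O\big(\sqrt T+T^{\rho/(1+\rho)}\big).$$

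**Remark 6.** The top-arm policy need not belong to the class. Piecewise smooth boundary functions are allowed, so regions may have corners and several regions may meet at a point.

*Proof.* By (5), a union is determined to accuracy $\epsilon$ by the type of each of its $k$ sets and their boundary functions to accuracy $c\epsilon$. So $H(\mathcal A_i^k,\epsilon)\le k\,\widetilde O(\epsilon^{-\rho})$. Hence $\mathfrak U_T\le\sup_\epsilon\min\{\epsilon,\widetilde O(\sqrt{\epsilon^{1-\rho}/T})\}$, and Theorem 2 applies. $\square$

We now suppose that the top-arm regions themselves are smooth. Fix $\beta>0$ and $L\ge1$, and put $\rho:=(d-1)/\beta$. Let $\mathcal B_\beta$ consist of the functions into $[\frac14,\frac34]$ that, on every cube of side $r$, are within $Lr^\beta$ of a polynomial of degree less than $\beta$. For suitable $L$ this includes the usual $\beta$-Hölder boundaries.

**Assumption 4.** (Top-arm regions) There are $\alpha\in[0,\infty]$ and $\gamma\in[0,1]$ such that:

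* $\pi^*\in\Pi(\mathcal B_\beta)$.
* The gap between the two largest means satisfies $\mu(\mathrm{gap}\le t)\le(Lt)^\alpha$ for $0<t<1/L$.
* $|f_i(x)-f_i(x')|\le L|x-x'|^\gamma$ for all $i,x,x'$.

The second condition is empty for $\alpha=0$, and the third is empty for $\gamma=0$. Lipschitz rewards correspond to $\gamma=1$. Rewards with a fixed gap that jump at the boundary correspond to $\alpha=\infty$ and $\gamma=0$.

**Theorem 7.** (Minimax regret for smooth top-arm regions) Define
$$\zeta:=\begin{cases}\dfrac{1+\alpha}{2+\alpha+\alpha\rho}&\text{if }\rho\le1,\\[2ex]\dfrac{1+\gamma}{1+2\gamma+\rho}&\text{if }\rho\ge1.\end{cases}$$
Under Assumptions 1–4, Algorithm 2 attains $R_T=\widetilde O(T^{1-\zeta})$ without knowing $\alpha$.

Conversely, let $\alpha\gamma\le1$ (with $\infty\cdot0=0$), and let $\beta\ge1$ or $\gamma=0$. For two arms, uniform contexts on $[0,1]^d$ and $L$ large enough, every algorithm has $R_T\ge cT^{1-\zeta}$ on some such instance, even with full feedback.

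**Remark 7.** The exponent does not involve $D$. With Lipschitz rewards and no margin condition, the rate $T^{(1+d)/(2+d)}$ improves to $T^{d/(2+d)}$ for Lipschitz boundaries, and to $\sqrt T$ for $\beta\ge d-1$. The restriction $\alpha\gamma\le1$ is the usual one that allows the top arm to vary (Rigollet and Zeevi 2010).

The proof needs a local form of the entropy bound.

**Lemma 2.** Let $\mathcal A$ be a family of $\mathcal B_\beta$-regular sets with diameter at most $w\le1$. For all $k$ and all $0<\epsilon\le1$,
$$H(\mathcal A^k,\epsilon)\le Ck\min\{1,w/\epsilon\}\,\epsilon^{-\rho}\log(2/\epsilon).$$

*Proof.* Fix a type and one of its charts. The corresponding boundary functions are within $Cw$ in $L_1$ of one of them, say $b_0$. Choose $c_0\le1$ such that, for every polynomial $P$ of degree less than $\beta$, the average of $|P|$ on any cube is at least $c_0$ times its maximum there.

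Given $0<s\le1$, split $[0,1]^{d-1}$ into $N\asymp s^{-\rho}$ equal cubes whose side $r$ satisfies $Lr^\beta\le c_0s/32$. On each cube, $b-b_0$ is within $c_0s/16$ of a polynomial. If $|b-b_0|>s/2$ somewhere on a cube, then its average on that cube is at least $c_0s/8$. The number of such cubes is therefore at most
$$n_s:=\lfloor N\min\{1,Cw/s\}\rfloor.$$

On one cube, the boundary functions fall into at most $(C/s)^C$ parts of sup-diameter at most $s$. Encode $b$ by listing its exceptional cubes and its part on each of them. Functions with the same code are within $s$ of each other, and there are at most $\exp(Cn_s\log(2/s))$ codes. By (5) with $s=c\epsilon$,
$$H(\mathcal A^k,\epsilon)\le Ck\big(1+\min\{1,w/\epsilon\}\,\epsilon^{-\rho}\log(2/\epsilon)\big).$$
The term $1$ accounts for the types. It is absorbed by the second term when $\epsilon\le Cw^{1/(1+\rho)}$.

For larger $\epsilon$ the entropy is zero. Indeed, $n_s=0$ once $s^{1+\rho}>Cw$, so boundary functions of the same type are within $Cw^{1/(1+\rho)}$ in sup norm. By (5), replacing each set in a union by a fixed representative of its type moves the union by at most $Cw^{1/(1+\rho)}$. A union of representatives is within $2^Mw$ of a fixed member of $\mathcal A$. Thus $\mathcal A^k$ has diameter at most $Cw^{1/(1+\rho)}$. $\square$

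*Proof of Theorem 7, upper bound.* We may take $T$ large. Let $\eta<1/4$. Split $\mathcal B_\beta\cup\{0,1\}$ into parts of sup-diameter at most $\eta$. Let $S_2$ contain one policy for each nonempty combination of types and parts. The coding above gives $\log|S_2|\le C\eta^{-\rho}\log(2/\eta)$.

Let $\pi'\in S_2$ represent the combination of $\pi^*$. The two policies differ on a set of measure at most $C\eta$. For almost every $x$ with $\pi'(x)=i$, we can write $x=\phi_l(z,y)$ with $0<y\le b_l'(z)$, where $b_l'$ is a boundary function of $\{\pi'=i\}$. Then $b_l'(z)\ge1/4$, so $\pi^*$ plays $i$ at $\phi_l(z,(y-2\eta)_+)$. This point is within $C\eta$ of $x$. Hence arm $i$ loses at most $C\eta^\gamma$ at $x$, and
$$V(\pi^*)-V(\pi')\le C\eta^{1+\gamma}.$$

Suppose first that $\rho>1$, and take $\eta=T^{-1/(1+2\gamma+\rho)}$. Use Lemma 2 with $w=1$ for $\epsilon\ge\eta$, and use $H\le k\log|S_2|$ for $\epsilon<\eta$. This gives $\mathfrak U_n(S_n)=\widetilde O(\sqrt{\eta^{1-\rho}/n})$. By (4),
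$$R_T=\widetilde O\big(T\eta^{1+\gamma}+\sqrt{T\eta^{1-\rho}}\big)=\widetilde O(T^{1-\zeta}).$$

Now suppose that $\rho\le1$, and take $\eta=1/T$. Let $g_n:=\max_{\pi\in S_n}(V(\pi^*)-V(\pi))$. For $\pi\in S_n$, the margin condition gives $\mu(\pi\ne\pi^*)\le g_n/t+(Lt)^\alpha$. Optimizing over $t$ shows that each family of regions of $S_n$ has diameter $w\le Cg_n^{\alpha/(1+\alpha)}$.

Since $\min\{\epsilon,w\}\epsilon^{-\rho}\le w^{1-\rho}$, Lemma 2 gives
$$\mathfrak U_n(S_n)\le1/T+C\sqrt{w^{1-\rho}\log T/n}.$$
Put $\kappa:=\alpha(1-\rho)/(1+\alpha)\in[0,1)$, so that $\zeta=1/(2-\kappa)$. By (4), for some $\Gamma\ge1$ that is polylogarithmic in $T$,
$$g_{2n}\le\Gamma\big(1/n+\sqrt{g_n^\kappa/n}\big).$$
We claim that $g_n\le16\Gamma^2n^{-\zeta}$. This holds for $n=2$. If it holds for $n$, then the identity $(1+\kappa\zeta)/2=\zeta$ and the bound $\zeta\le1$ give
$$g_{2n}\le8\Gamma^2n^{-\zeta}\le16\Gamma^2(2n)^{-\zeta}.$$
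Summing $ng_n$ over the epochs proves the bound. $\square$

*Proof of Theorem 7, lower bound.* Use the identity chart and its vertical reflection. Choose $\epsilon$ and $\Delta$ as follows.

* If $\rho\le1$, let $\Delta=T^{-1/(2+\alpha+\alpha\rho)}$ and $\epsilon=T^{-\alpha/(2+\alpha+\alpha\rho)}$, read as limits when $\alpha=\infty$.
* If $\rho>1$, let $\epsilon=T^{-1/(1+2\gamma+\rho)}$ and $\Delta=\epsilon^\gamma$.

In both cases $\Delta\le\epsilon^\gamma$, $T\Delta^2\epsilon^{1+\rho}=1$ and $\epsilon\Delta=T^{-\zeta}$. For finite $\alpha$ we also have $\epsilon\le\Delta^\alpha$.

Split $[0,1]^{d-1}$ into $N\asymp\epsilon^{-\rho}$ equal cubes. Let $\psi_j$ be a fixed smooth bump with values in $[0,1]$, rescaled to cube $j$ and equal to $1$ on its central half. For $\sigma\in\{\pm1\}^N$, put $b_\sigma:=\frac12+\frac\epsilon4\sum_j\sigma_j\psi_j\in\mathcal B_\beta$. With the convention $0^0=0$, define
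$$g_\sigma(z,y):=\operatorname{sgn}(y-b_\sigma(z))\min\{|y-b_\sigma(z)|^\gamma,\Delta\}+\operatorname{sgn}(y-\tfrac12)\big(|y-\tfrac12|-\epsilon\big)_+^\gamma.$$
Let $f_1=\frac12$ and $f_2=\frac12+g_\sigma/8$. The top-arm boundary is the graph of $b_\sigma$. The rewards are $\gamma$-Hölder because $b_\sigma$ is Lipschitz when $\beta\ge1$.

We check the margin condition for finite $\alpha>0$, reading $t^{1/0}=0$ for $t<1$. If $t<\Delta$, the set $\{|g_\sigma|\le t\}$ has measure at most $2t^{1/\gamma}\le2t^\alpha$. If $\Delta\le t<1$, its measure is at most $2\epsilon+2t^{1/\gamma}\le4t^\alpha$. For $\alpha=\infty$ we have $|g_\sigma|\ge1$ almost everywhere.

Flipping $\sigma_j$ changes $f_2$ by at most $\Delta/4$, and only above cube $j$ within the strip $|y-\frac12|\le2\epsilon$. The divergence between the two laws of the full data is at most $CT\Delta^2\epsilon/N\le C$.

On the box $\{\psi_j=1,\ |y-\frac12|\le\epsilon/8\}$, the flip changes the top arm, and the gap is at least $\Delta/64$. By the Bretagnolle–Huber inequality, the learner errs on this box with probability at least $c$, averaged over $\sigma_j$. The boxes have total measure at least $c\epsilon$. So the average regret is at least $cT\epsilon\Delta$. $\square$

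## Topological Analysis

Up to null sets, a $\mathcal B_\beta$-regular region has a bounded number of connected components. In this section we show that allowing many components can change the regret exponent at the same entropy.

Let $K=2$, let $\mu=m$ be uniform on $[0,1]^d$, and fix $0<\tau<d$. Let $\Pi_\tau$ consist of the policies that play arm 2 on a finite union of disjoint open balls in the cube whose radii satisfy $\sum_jr_j^\tau\le1$.

**Theorem 8.** (Many components) Put $\rho:=\tau/(d-\tau)$. The regions of $\Pi_\tau$ have entropy $\widetilde O(\epsilon^{-\rho})$, and the minimax regret against $\Pi_\tau$ is
$$\widetilde\Theta\big(T^{(1+\rho)/(2+\rho)}\big).$$
The lower bound holds even when $\pi^*\in\Pi_\tau$ and $|f_1-f_2|\equiv1/4$.

**Remark 8.** Under full feedback the regret is $\widetilde O(\sqrt T+T^{\rho/(1+\rho)})$, by Remark 2. The case $\tau=d-1$ bounds the total surface area. Its bandit regret is $T^{d/(d+1)}$, whereas Lipschitz boundaries have the same $\rho$ and regret $T^{(d-1)/d}$.

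*Proof.* There are at most $r^{-\tau}$ balls of radius at least $r$. The other balls have total volume at most $Cr^{d-\tau}$. Take $r^{d-\tau}\asymp\epsilon$, discard the small balls, and round the remaining centers and radii to accuracy $c\epsilon r^\tau$. This gives entropy at most $C\epsilon^{-\rho}\log(2/\epsilon)$. The upper bound follows from Theorem 2 and (3).

For the lower bound, pack the cube with disjoint balls of radius $r$. Arrange them in $s=\lfloor r^{-\tau}\rfloor$ groups of $k\asymp r^{\tau-d}$ balls, each of measure $u\asymp r^d$. The class of Theorem 4 is then contained in $\Pi_\tau$, so
$$R_T\ge c\min\{r^{d-\tau}T,\ r^{-d}\}.$$
Taking $r=T^{-1/(2d-\tau)}$ gives $R_T\ge cT^{d/(2d-\tau)}=cT^{(1+\rho)/(2+\rho)}$. $\square$

## Related Works

Nonparametric classification has two standard models. One restricts the regression function (Audibert and Tsybakov 2007), and the other restricts the decision region (Mammen and Tsybakov 1999; Tsybakov 2004).

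The first model was brought to bandits by Yang and Zhu (2002), Rigollet and Zeevi (2010) and Perchet and Rigollet (2013). Guan and Jiang (2018) and Reeve, Mellor and Brown (2018) treat manifolds, and Hu, Kallus and Mao (2022) treat higher smoothness. Foster and Rakhlin (2020) give rates for general reward classes.

We are not aware of earlier sharp bandit rates for the second model. For $\rho\le1$, the exponent in Theorem 7 is that of Mammen and Tsybakov, and our lower bound adapts their construction. Castro and Nowak (2008) study smooth boundaries in active learning.

For policy classes, the single-scale bound follows from running Exp4 (Auer et al. 2002) on a cover. Algorithm 2 follows the policy elimination scheme of Dudík et al. (2011), who also choose a mixture of surviving policies by a minimax argument under a known context law. Their mixture controls the variance of each policy, whereas Lemma 1 controls the entropy left in rarely explored areas. Katz-Samuels et al. (2020) choose designs by Gaussian width in linear bandits.

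Rakhlin and Sridharan (2016) bound regret by $\sqrt{KT\,\mathfrak R_T}$, even for adversarial rewards. Theorem 5 shows that this cannot be improved to $\mathfrak R_T$.

Chaining under partial feedback has been studied with sup-norm or sequential entropy. Cesa-Bianchi et al. (2017) and Eldowa and Gaillard (2026) use richer feedback. Foster and Krishnamurthy (2018) use surrogate losses, and Bibaut, Chambaz and van der Laan (2020) use elimination over randomized policies. For deterministic policies with finitely many arms, these entropies give no bound even for thresholds on a line.

Several ingredients of our proofs are borrowed. Intersecting tests is the standard COMP decoder of group testing (Aldridge, Johnson and Scarlett 2019). The truncated mean is analyzed by Bubeck, Cesa-Bianchi and Lugosi (2013), and robust estimation inside a chaining argument is a known device for heavy-tailed data. Theorem 4 is a version of the star-set obstruction of Foster et al. (2021). The independent random policies in Theorem 5 come from the model selection lower bound of Marinov and Zimmert (2021).

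## Conclusion

We bounded the regret of stochastic contextual bandits, for every policy class, by the complexity of unions of its regions. Up to logarithms, the bound gives the minimax regret for two-armed classes closed under unions, for smooth top-arm regions under a margin condition, and for regions with many components. We also showed that the worst exponent among classes with $\sqrt n$ Rademacher complexity is exactly $2/3$.

Our algorithm is not computationally efficient. It needs the policy class and a dominating measure for the contexts, so the manifold must be known. We also do not claim that the union complexity is a lower bound for every individual class.
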